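# A short proof of the stability of weighted least squares on randomized Gauss quadratures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou, Narayan and Xiu proved that weighted least squares on $M$ points, drawn independently and uniformly from a tensor Gauss grid, is stable with high probability once $M/\log M$ exceeds a multiple of $C_wC_bN$. Here $N$ is the dimension of the polynomial space, and $C_w$ and $C_b$ bound the scaled weights and the squared basis functions on the grid. Their proof invokes a matrix concentration theorem. We give a short proof from first principles. After a change of basis, the effect of one sample on a matrix exponential can be bounded entry by entry, and the theorem follows from a scalar differential inequality. The unspecified absolute constant of the theorem comes out as $6\log(3/2)-2$, which is the best value valid for all spaces covered by the statement.

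**Key words.** Least squares method, Gauss quadrature, matrix Chernoff inequality, rank-one perturbation, nonnegative matrices

## 1. Introduction

This paper concerns the recovery of a function of $d$ variables from point values by least squares in a polynomial space of dimension $N$. In uncertainty quantification each value may cost a full simulation, so one wants to know how few samples $M$ give a well-conditioned problem.

For Monte Carlo points this question was studied by Cohen, Davenport and Leviatan [4]. Zhou, Narayan and Xiu [17] instead drew the points from a tensor Gauss grid and weighted them by the quadrature weights. Their main result [17, Theorem 3.2] gives stability when $M/\log M$ is proportional to $N$, with a factor determined by the weights and the basis. The difficult step, concentration of a sum of independent rank-one matrices, is quoted from Vershynin [16, Theorem 5.41], who derives it from the matrix Bernstein inequality.

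There are several approaches to that step. Rudelson [11] used the noncommutative Khintchine inequality. Ahlswede and Winter [1] introduced the trace moment generating function and estimated it by the Golden–Thompson inequality, on which Oliveira's proof [10] also rests. Tropp [14] obtained sharp Chernoff bounds from Lieb's concavity theorem and the operator monotonicity of the logarithm. More elementary routes exist as well. Mackey, Jordan, Chen, Farrell and Tropp [9] combine exchangeable pairs with a mean value trace inequality. Tropp [15] bounds the expected norm by symmetrization and a trace inequality for matrix powers. Recently, Heidary [7] and Bandeira, Kunisky, Nizić-Nikolac, Pesenti and Wang [3] have estimated moments of sparse embeddings and of Gaussian series, respectively, through operators on Fock spaces.

The proof given here needs none of these tools. It uses the spectral theorem, the exponential series and Markov's inequality, and it treats both ends of the spectrum by one computation. The matrix exponential does not preserve the semidefinite order, but it does preserve the *entrywise* order among matrices with nonnegative off-diagonal entries. When two symmetric matrices differ by rank one, there is a basis in which the entrywise order applies. Since we remove only one sample at a time, we may choose a new basis for each sample.

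Two ingredients come from earlier work. The change of basis was used by Katsnelson [8] to prove the rank-one case of the Bessis–Moussa–Villani conjecture. The differential inequality is a matrix version of the size-bias argument for scalar sums [2, 5], and differentiating the trace moment generating function is also the starting point of [9], the closest earlier proof. The resulting tail bound, Theorem 3.2 below, is a special case of [14, Theorem 1.1]. Our contribution is its proof through the entrywise comparison, which we have not found in the literature.

The complete argument consists of Lemma 3.1 and Theorems 3.2 and 3.3. Afterwards we treat sampling without replacement, deduce the error estimate of [17], and show that the constant is optimal.

## 2. Problem setup

Let $I_X\subseteq\mathbb R^d$ be a product of intervals, equipped with a product probability density $\rho(x)=\prod_i\rho^i(x^i)$ whose moments are finite. We write $|\cdot|$ for the Euclidean norm of a vector and $\|\cdot\|$ for the spectral norm of a matrix.

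### 2.1. Polynomial spaces

Let $\varphi^i_0,\varphi^i_1,\dots$ be the orthonormal polynomials of $\rho^i$, and put $\psi_\alpha(x)=\prod_i\varphi^i_{\alpha_i}(x^i)$. Fix $n\ge1$ and a nonempty index set $\Lambda\subseteq\{0,\dots,n\}^d$, and define

$$
\mathbb P_\Lambda=\operatorname{span}\{\psi_\alpha:\alpha\in\Lambda\},\qquad N=\#\Lambda .
$$

This includes the tensor product, total degree and hyperbolic cross spaces of degree $n$ considered in [17]. We enumerate the basis as $\psi_1,\dots,\psi_N$.

### 2.2. Weighted least squares approximation

Given points $x_1,\dots,x_M$ and weights $\omega_m>0$, the weighted least squares approximation of $f$ minimizes

$$
\sum_{m=1}^M\omega_m\big(p(x_m)-f(x_m)\big)^2,\qquad p\in\mathbb P_\Lambda. \tag{2.1}
$$

The normal equations have the matrix $\widehat{\mathbf D}^\top\widehat{\mathbf D}$, where

$$
\widehat{\mathbf D}=\big(\sqrt{\omega_m}\,\psi_j(x_m)\big)_{m,j}\in\mathbb R^{M\times N}. \tag{2.2}
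$$

As in [17], we assume $M>N$.

## 3. Least squares on random Gauss points

### 3.1. Sampling the Gauss grid

The $(n+1)$-point Gauss rule of $\rho^i$ has positive weights and is exact for polynomials of degree at most $2n+1$ [12, §3.4]. Let $z_k$ and $w_k$, $1\le k\le K=(n+1)^d$, be the nodes and weights of the tensor product of these rules. Each product $\psi_i\psi_j$ has degree at most $2n$ in every variable, so

$$
\sum_{k=1}^K w_k\,\psi_i(z_k)\psi_j(z_k)=\delta_{ij}. \tag{3.1}
$$

Draw $k(1),\dots,k(M)$ independently and uniformly from $\{1,\dots,K\}$, and take $x_m=z_{k(m)}$ and $\omega_m=w_{k(m)}$ in (2.1) and (2.2). The two constants of [17] are

$$
C_w=K\max_k w_k,\qquad C_b=\max_{j,k}\psi_j(z_k)^2 .
$$

### 3.2. Stability analysis

We begin with the effect of a single sample.

**Lemma 3.1.** *Let $\mathbf A$ be a real symmetric $N\times N$ matrix, let $x\in\mathbb R^N$ satisfy $|x|^2\le\tau$, and put $\mathbf B=\mathbf A+xx^\top$. For $\theta\ge0$,*

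$$
\operatorname{tr}e^{\theta\mathbf A}\le\operatorname{tr}e^{\theta\mathbf B},
\qquad
x^\top e^{\theta\mathbf B}x\le e^{\theta\tau}\,x^\top e^{\theta\mathbf A}x .
$$

*For $\theta\le0$, both inequalities are reversed.*

*Proof.* Write $x=|x|u_1$ with $u_1$ a unit vector. Let $u_2,\dots,u_N$ be an orthonormal eigenbasis of the compression of $\mathbf A$ to $u_1^\perp$, with signs chosen so that $\theta\,u_1^\top\mathbf Au_j\ge0$ for $j\ge2$. In the basis $u_1,\dots,u_N$, the off-diagonal entries of $\theta\mathbf A$ are nonnegative and $xx^\top=\operatorname{diag}(|x|^2,0,\dots,0)$. Hence, for large $s$, the matrices

$$
s\mathbf I+\theta\mathbf A,\qquad s\mathbf I+\theta\mathbf B,\qquad s\mathbf I+\theta\mathbf A+\theta\tau\mathbf I
$$

have nonnegative entries. From left to right, each entry is nondecreasing if $\theta\ge0$ and nonincreasing if $\theta\le0$. The same holds for their powers, and therefore for their exponentials. Cancelling $e^s$ gives

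$$
e^{\theta\mathbf A}\le e^{\theta\mathbf B}\le e^{\theta\tau}e^{\theta\mathbf A}\qquad\text{entrywise}
$$

for $\theta\ge0$, and the reverse for $\theta\le0$. Take the trace in the first inequality and the $(1,1)$ entry in the second. $\square$

The tail bound follows by leaving out one sample at a time. Put $h(a)=a\log a-a+1$.

**Theorem 3.2.** *Let $X_1,\dots,X_M$ be independent random vectors in $\mathbb R^N$ with $\mathbb E[X_mX_m^\top]=\mathbf I$ and $|X_m|^2\le\tau$ almost surely. Put $\mathbf S=\sum_mX_mX_m^\top$. Then*

$$
\begin{aligned}
\Pr\{\lambda_{\max}(\mathbf S)\ge aM\}&\le Ne^{-h(a)M/\tau}, && a\ge1,\\
\Pr\{\lambda_{\min}(\mathbf S)\le aM\}&\le Ne^{-h(a)M/\tau}, && 0<a\le1.
\end{aligned}
$$

*Proof.* Let $F(\theta)=\mathbb E\operatorname{tr}e^{\theta\mathbf S}$ and $\mathbf S_m=\mathbf S-X_mX_m^\top$. Since $\mathbf S$ is bounded, $F'(\theta)=\mathbb E\operatorname{tr}(\mathbf Se^{\theta\mathbf S})$. Since $X_m$ is independent of $\mathbf S_m$ and $\mathbb E[X_mX_m^\top]=\mathbf I$,

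$$
\mathbb E\big[X_m^\top e^{\theta\mathbf S_m}X_m\big]=\mathbb E\operatorname{tr}e^{\theta\mathbf S_m}. \tag{3.2}
$$

For $\theta\ge0$, the two inequalities of Lemma 3.1, with $\mathbf A=\mathbf S_m$ and $x=X_m$, now give

$$
F'(\theta)=\sum_{m}\mathbb E\big[X_m^\top e^{\theta\mathbf S}X_m\big]
\le e^{\theta\tau}\sum_{m}\mathbb E\operatorname{tr}e^{\theta\mathbf S_m}
\le Me^{\theta\tau}F(\theta). \tag{3.3}
$$

For $\theta\le0$ both inequalities are reversed. In either case, integrating $F'/F$ from $0$ to $\theta$ and using $F(0)=N$ yields

$$
F(\theta)\le N\exp\big(M(e^{\theta\tau}-1)/\tau\big).
$$

Take $\theta=\tau^{-1}\log a$. On the event in question, $\operatorname{tr}e^{\theta\mathbf S}\ge e^{\theta aM}$. By Markov's inequality its probability is at most $e^{-\theta aM}F(\theta)\le Ne^{-h(a)M/\tau}$. $\square$

We can now prove [17, Theorem 3.2], with the explicit constant

$$
c_*=4h(3/2)=6\log(3/2)-2=0.4327\ldots
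$$

**Theorem 3.3.** *Let $\widehat{\mathbf D}$ be the design matrix (2.2), sampled as in Section 3.1. Let $\mu\ge2$ and $0<c\le c_*$. If*

$$
\frac M{\log M}>\frac{4\mu}{c}\,C_wC_bN, \tag{3.4}
$$

*then, with probability at least $1-2M^{1-\mu}$,*

$$
\Big\|\frac KM\widehat{\mathbf D}^\top\widehat{\mathbf D}-\mathbf I\Big\|\le\frac12. \tag{3.5}
$$

*Proof.* Let $X_m=\sqrt{Kw_{k(m)}}\,\big(\psi_j(z_{k(m)})\big)_{j=1}^N$. These vectors are independent, $\mathbb E[X_mX_m^\top]=\mathbf I$ by (3.1), and $|X_m|^2\le\tau:=C_wC_bN$. Moreover, $\mathbf S=K\widehat{\mathbf D}^\top\widehat{\mathbf D}$. Apply Theorem 3.2 with $a=3/2$ and $a=1/2$, noting that $h(1/2)=0.153\ldots>h(3/2)=c_*/4$. The probability that (3.5) fails is at most

$$
2Ne^{-c_*M/(4\tau)}\le2NM^{-\mu}\le2M^{1-\mu}. \qquad\square
$$

**Remark 3.4.** The constant $c$ is left unspecified in [17]. It is inherited from Vershynin's theorem, in the Gram matrix form [17, (3.10)]. Section 4 shows that the conclusion fails for every $c>c_*$, so the restriction $c\le c_*$ loses nothing. Also, the proof uses only (3.1) and the positivity of the weights. It therefore applies to any discretely orthonormal system, such as the Hermite functions considered in [17].

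#### 3.2.1. Sampling without replacement

The proof in [17] uses independent indices, but in practice one may prefer $M\le K$ distinct points. Matrix Chernoff bounds are known in that setting too [6, 13], and the present argument needs only one change.

**Proposition 3.5.** *If $M\le K$, Theorem 3.3 remains true when the indices are drawn uniformly without replacement.*

*Proof.* Independence was used only in (3.2). For (3.3) it suffices to have (3.2) with "$\le$" when $\theta\ge0$, and with "$\ge$" when $\theta\le0$.

Put $\mathbf T=\mathbf S_m-(M-1)\mathbf I$, so that $\mathbb E\,\mathbf T=0$. By (3.1), the conditional expectation of $X_mX_m^\top$ given the other indices is

$$
\frac{K\mathbf I-\mathbf S_m}{K-M+1}=\mathbf I-\frac{\mathbf T}{K-M+1}.
$$

Therefore

$$
\mathbb E\big[X_m^\top e^{\theta\mathbf S_m}X_m\big]
=\mathbb E\operatorname{tr}e^{\theta\mathbf S_m}-\frac{e^{\theta(M-1)}}{K-M+1}\,\mathbb E\operatorname{tr}(\mathbf Te^{\theta\mathbf T}).
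$$

For $\theta\ge0$ we have $te^{\theta t}\ge t$ for all real $t$. Summing over the eigenvalues of $\mathbf T$ gives $\mathbb E\operatorname{tr}(\mathbf Te^{\theta\mathbf T})\ge\mathbb E\operatorname{tr}\mathbf T=0$. For $\theta\le0$ these inequalities are reversed. $\square$

### 3.3. Convergence analysis

Stability gives an error bound by the standard argument, also used in [17, Theorem 3.4]. We include it for completeness.

**Corollary 3.6.** *Assume the hypotheses of Theorem 3.3 and $0\in\Lambda$. With probability at least $1-2M^{1-\mu}$, for every bounded measurable $f$ the minimizer $p$ of (2.1) is unique and satisfies*

$$
\|f-p\|_{L^2_\rho}\le(1+\sqrt3)\inf_{v\in\mathbb P_\Lambda}\ \sup_{I_X}|f-v| .
$$

*For the Chebyshev density on $[-1,1]^d$, the factor $1+\sqrt3$ can be replaced by $1+\sqrt2$, and (3.4) holds whenever $M/\log M>(4\mu/c)2^dN$.*

*Proof.* Put $\|g\|_M^2=\frac KM\sum_m\omega_mg(x_m)^2$. On the event (3.5),

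$$
\tfrac12\|v\|_{L^2_\rho}^2\le\|v\|_M^2\le\tfrac32\|v\|_{L^2_\rho}^2,\qquad v\in\mathbb P_\Lambda .
$$

Thus $p$ is unique. For $v\in\mathbb P_\Lambda$, the polynomial $p-v$ is the discrete orthogonal projection of $f-v$, so $\|p-v\|_M\le\|f-v\|_M$. Consequently,

$$
\|f-p\|_{L^2_\rho}\le\|f-v\|_{L^2_\rho}+\sqrt2\,\|f-v\|_M\le\big(1+\sqrt2\,\|1\|_M\big)\sup_{I_X}|f-v| .
$$

Since $1\in\mathbb P_\Lambda$, we have $\|1\|_M^2\le3/2$. In the Chebyshev case all weights equal $1/K$ and $|\varphi^i_j|\le\sqrt2$. Hence $\|1\|_M=1$, $C_w=1$ and $C_b\le2^d$. $\square$

## 4. An extremal example

This section is not needed for the stability proof. It shows that the short argument loses nothing in the constant.

**Proposition 4.1.** *Suppose that, with some constant $c>0$, the conclusion of Theorem 3.3 holds under (3.4) for all $\rho,d,n,\Lambda$, all $M>N$ and all $\mu\ge2$. Then $c\le c_*$. This remains true if only tensor product spaces are considered, or, alternatively, only cases with $M\le K$.*

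*Proof.* Take the Chebyshev density, $n=1$, and $\Lambda=\{0,1\}^r\times\{0\}^{d-r}$ with $1\le r\le d$, so that $N=2^r$. The choice $d=r$ gives a tensor product space, while a large $d$ gives $M\le K$. The calculation below does not depend on $d$.

The univariate nodes are $\pm1/\sqrt2$, and $\varphi_1^i(t)=\sqrt2\,t$ equals $\pm1$ there. Hence $C_w=C_b=1$. The sum

$$
\sum_{\alpha\in\Lambda}\psi_\alpha(z)=\prod_{i\le r}(1+\sqrt2\,z^i)
$$

equals $N$ on a fraction $1/N$ of the grid and vanishes on the rest. For the unit vector $u=N^{-1/2}(1,\dots,1)^\top$, it follows that

$$
u^\top\Big(\frac KM\widehat{\mathbf D}^\top\widehat{\mathbf D}\Big)u=\frac NM\,\xi,
\qquad \xi\sim\operatorname{Binomial}(M,1/N).
$$

So (3.5) fails with probability at least $q_M=\Pr\{\xi>3M/(2N)\}$.

For large $M$, we may let $\mu$ increase to $cM/(4N\log M)$ in the hypothesis, which gives $q_M\le2Me^{-cM/(4N)}$. Comparing this with the binomial large deviation rate, given by Stirling's formula, we obtain

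$$
\frac c4\le\lim_{M\to\infty}\Big(-\frac NM\log q_M\Big)
=\frac32\log\frac32+\Big(N-\frac32\Big)\log\frac{N-3/2}{N-1}.
$$

As $r\to\infty$, the right side tends to $\frac32\log\frac32-\frac12=c_*/4$. $\square$

## 5. Conclusion

The stability theorem of Zhou, Narayan and Xiu follows, with its optimal absolute constant, from an entrywise comparison of three nonnegative matrices and the differential inequality (3.3). The comparison relies on each sample contributing a matrix of rank one. This is always so in scalar-valued least squares, but we make no claim about the matrix Chernoff inequality for summands of higher rank.
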